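# One Low-Pass Filter Is Not All We Have: Sharp Noise Thresholds for the Depth of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

NT and Maehara argued that when vertex features are a low-frequency signal plus white noise, a graph neural network only denoises, so that one filter followed by a perceptron is enough. We show that, under the same assumption, no fixed number of filters is enough. We construct vertex classification tasks on the binary tree with $n$ leaves, and determine how much noise is tolerated by networks that alternate $r$ graph filters with vertex-wise nonlinearities. The threshold is $n^{0.4}$ for one filter, $n^{0.44}$ for two, and $n^{\frac49(1-10^{-r})}$ in general. Below it, a stack of $r$ ordinary low-pass filters of constant width labels almost every vertex correctly. Above it, every network with $r$ filters performs at chance, even with arbitrary spectral filters, arbitrary nonlinearities, and width and precision growing as a small power of $n$. The gain from depth occurs where denoising is provably impossible.

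## 1 Introduction

Graph neural networks such as GCN [2] and ChebNet [3] alternate two operations: a linear graph filter and a nonlinear map applied at each vertex. Several simpler models, including SGC [4], gfNN [1], APPNP [5] and SIGN [6], use the graph in a single filtering stage and often do equally well. NT and Maehara [1] explained this through the following hypothesis.

**Assumption 1** ([1, Assumptions 1 and 4]). *The observed features are $X=\bar X+Z$. The true features $\bar X$ have frequency at most $\epsilon\ll1$, the noise $Z$ is white and Gaussian, and the true feature of a vertex determines its label.*

When a low-pass filter recovers $\bar X$, filtering once and applying a multi-layer perceptron (MLP) solves the problem. NT and Maehara concluded that the graph serves only to denoise, and that stacking graph layers makes a model more vulnerable to noise without making it more capable. Their analysis leaves open what happens when one filter fails. We therefore ask: *under Assumption 1, how much noise can a network withstand if it may filter $r$ times?* Every filter may reach the whole graph, so this is a question about nonlinearity and not about the receptive field.

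**Our first contribution** is a family of tasks that satisfy Assumption 1 exactly (Section 3). The graph is a binary tree, the true features are Laplacian eigenvectors, and the label is the parity of the signs of the true feature.

**Our second contribution** is a bias–variance analysis of stacked filters (Section 4). It shows that every additional stage raises the tolerated noise by a power of the graph size.

**Our third contribution**, the main one, is a matching lower bound for all networks with a given number of stages (Section 5). Together these give the following result.

**Theorem 2** (Informal; see Theorems 6 and 9). *For every $R$ there is a task satisfying Assumption 1 on which, for each $1\le r\le R+1$, the best accuracy of an $r$-stage network of moderate width falls from $1-o(1)$ to $\frac12+o(1)$ as the noise level $\sigma=n^\alpha$ crosses the exponent*
$$\alpha_r=\tfrac49\,(1-10^{-r}).$$

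We also show that a plain ReLU GCN of constant width reaches the information-theoretic threshold of each task (Section 6). The closest earlier result, due to Chen, Chen and Bruna [7], separates one-stage models from general networks in worst-case expressive power. To our knowledge, Theorem 2 is the first statistical separation between $r$ and $r+1$ graph filtering stages for every $r$.

## 2 Graph Signal Processing and Filter Networks

Let $\mathcal G=(V,E)$ be the complete binary tree of height $H$, with $n=2^H$ leaves. A *subtree* is a vertex together with all its descendants. Let $A$ and $D$ be the adjacency and degree matrices, and put
$$L=D-A,\qquad \tilde D=D+I,\qquad P=\tilde D^{-1}(A+I).$$
The diagonal entries $\tilde d(v)$ of $\tilde D$ lie in $[2,4]$. The matrix $P$ is the propagation matrix $\tilde A_{\rm rw}$ of [1].

We write $\|x\|_{\tilde D}^2=x^\top\tilde Dx$ and $\Delta(x)=x^\top Lx$, summing over columns for arrays. The *frequencies* $\lambda_i$ and the $\tilde D$-orthonormal Fourier basis $u_i$ are defined by $Lu_i=\lambda_i\tilde Du_i$. The frequencies lie in $[0,3/2]$, and $Pu_i=(1-\lambda_i)u_i$. *White noise of level $\sigma$* has independent $N(0,\sigma^2)$ Fourier coefficients. Equivalently, its entries are independent, with variance $\sigma^2/\tilde d(v)$ at $v$.

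Let $\mathbb F_p=2^{-p}\mathbb Z\cap[-2^p,2^p]$, where $p\ge1$. An *$r$-stage network* of width $w$ and precision $p$ starts from $Y_{-1}=X$ and computes
$$G_t(v)=\phi_{t,v}\big(Y_{t-1}(v)\big)\in\mathbb F_p^{\,w},\qquad Y_t=F_tG_t\qquad(0\le t<r).$$
It predicts $\hat y(v)=\phi_{r,v}(Y_{r-1}(v))\in\{\pm1\}$. The maps $\phi_{t,v}$ are arbitrary measurable functions and may depend on the vertex. Each *filter* $F_t$ is a fixed linear map on $\mathbb R^{V\times w}$, evaluated exactly.

A filter is *equivariant* if it commutes with the automorphisms of $\mathcal G$. This includes every bank of spectral filters, of any degree and for any of the usual Laplacians. It also includes skip connections and global pooling. Up to rounding, SGC, gfNN, APPNP and SIGN have one stage, and an $r$-layer GCN or ChebNet has $r$ stages. Section 6 treats networks without rounding.

Throughout, an integer $R\ge1$ and a real $\alpha\ge0$ are fixed, $\sigma=n^\alpha$, and $H\to\infty$ through multiples of $5^{R+1}$. Constants may depend on $R$ and $\alpha$. The notation $\tilde O$ also hides powers of $\log n$.

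## 3 A Task That Satisfies Assumption 1

For $0\le t\le R$, put
$$h_t=H/5^{t+1},\qquad N_t=2^{h_t},\qquad M_t=n/N_t.$$
A *$t$-block* is a subtree rooted at depth $h_t$. There are $N_t$ of them, each with $M_t$ leaves. We have $M_0=N_0^4$, and for $t\ge1$ each $t$-block contains $N_t^4$ blocks of level $t-1$.

**Lemma 3.** *There is $\epsilon\le n^{-4/5}$ such that every $0$-block $C$ carries a signal $\psi_C$ with $L\psi_C=\epsilon\tilde D\psi_C$. This signal vanishes outside $C$ and at the root of $C$. At distance $j\ge1$ below that root, $1-2^{-j}\le|\psi_C|\le1$.*

Let $\pi(x_1,x_2,x_3,x_4,\dots)=(x_1x_2,\,x_3x_4,\dots)$. Each $t$-block $C$ receives a random *state* $s(C)\in\{\pm1\}^{2^{R-t}}$:

- The states of the $R$-blocks are independent uniform signs.
- Given the states at level $t$, each $(t-1)$-block $C'\subset C$ independently receives a uniform sign vector subject to $\pi(s(C'))=s(C)$.

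Write $S_t$ for the collection of states at level $t$. Note that $S_t$ is a function of $S_{t-1}$. The features have dimension $d=2^R$ and are
$$\bar X=\sum_{0\text{-blocks }C}\psi_C\,s(C)^\top,\qquad X=\bar X+Z,$$
where $Z$ is independent white noise of level $\sigma$.

The vertices to be classified form the set $V_*$ of vertices of depth greater than $h_0$. This omits fewer than $2n^{1/5}$ vertices. The label $y(v)$ is the state of the $R$-block containing $v$. The *accuracy* of a classifier is the average of $\Pr[\hat y(v)=y(v)]$ over $v\in V_*$.

By Lemma 3, $\bar X$ has frequency $\epsilon\le n^{-4/5}$, and its entries on $V_*$ have absolute value in $[\frac12,1]$. Since $d$ is even,
$$y(v)=\operatorname{sign}\prod_{c=1}^d\bar X(v,c).$$
So Assumption 1 holds with a constant margin. Without noise, an MLP that ignores the graph solves the task.

The difficulty of the noisy task is governed by the numbers
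$$\rho_0=N_0^4/\sigma^2,\qquad\rho_t=N_t^4\rho_{t-1}^2,\qquad\text{that is,}\qquad\rho_t=n^{2^{t+1}(\alpha_{t+1}-\alpha)}.\tag{1}$$
When small, $\rho_t$ is the signal-to-noise ratio of one state bit of a $t$-block. Multiplying two weak signals squares this ratio, and averaging $N_t^4$ such products multiplies it by $N_t^4$. Two limits apply to all methods.

**Proposition 4.**

1. *If $\alpha>\alpha_1$, every estimator $\hat X$ satisfies $\mathbb E\|\hat X-\bar X\|_{\tilde D}^2\ge(1-o(1))\|\bar X\|_{\tilde D}^2$.*
2. *If $\alpha>\alpha_{R+1}$, every classifier has accuracy $\frac12+o(1)$.*

Thus for $\alpha>0.4$, no denoiser is asymptotically better than returning zero.

## 4 Bias–Variance Trade-off for Stacked Filters

Let $k_t=2\lceil M_t/H\rceil$, and consider the stack
$$Y_0=P^{k_0}X,\qquad Y_t=P^{k_t}\pi(Y_{t-1}),\tag{2}$$
where $\pi$ acts at each vertex. As in [1, Lemma 5], the variance is controlled by a return probability of the random walk. Here it must also be followed through the products.

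**Lemma 5.** *Let $0\le t\le R$ and $\kappa_t=1/\rho_t+N_t^{-4}$. There are coefficients $a_t(v,C)$, nonnegative if $t\ge1$, such that*
$$\mathbb E[Y_t(v)\mid S_t]=\sum_{t\text{-blocks }C}a_t(v,C)\,s(C),\qquad\sum_C|a_t(v,C)|\le1 .$$

- *(Bias.) All but an $O(1/H)$ fraction of the vertices $v$ lie in a $t$-block $C$ with $|a_t(v,C)|\ge\frac34$.*
- *(Variance.) Given $S_t$, every entry of $Y_t$ has variance $\tilde O(\kappa_t)$.*

The variance at the last stage can be small even when every earlier stage is dominated by noise.

**Theorem 6.** *Let $1\le r\le R+1$ and $\alpha<\alpha_r$. The classifier $\hat y(v)=\operatorname{sign}\prod_cY_{r-1}(v,c)$ has accuracy $1-o(1)$. So does its rounded version, which is an $r$-stage network of width $d$ and precision $O(\log n)$.*

## 5 Filtering Is Low-Bandwidth Communication

We say that a filter $F$ has *bandwidth* $B\ge1$ if the following hold for arrays $G$ with entries in $\mathbb F_p$.

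- For each subtree $T$, the restriction of $FG$ to $V\setminus T$ takes at most $2^B$ values as $G$ ranges over arrays supported on $T$.
- For each vertex $v$, the vector $(FG)(v)$ takes at most $2^B$ values as $G$ ranges over all arrays.

**Lemma 7.** *Every equivariant filter has bandwidth $\tilde O(wp)$. A filter made of $k$ rounds of linear message passing, with arbitrary weight matrices over $\mathbb F_p$ on the edges and self-loops, has bandwidth $O(wk^2(p+\log w))$.*

The second statement shows that our lower bound does not depend on symmetry. It covers edge-dependent weights, with far more hops than the diameter $2H$.

To analyze stage $t$, we divide the tree among $N_t$ players, each holding one small piece of every $t$-block. By linearity, the filter can be evaluated from short messages that the players send simultaneously. Each piece carries only a weak signal, and the next lemma shows that such messages reveal almost nothing. Mutual information is measured in nats.

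**Lemma 8.** *Let $\Theta$ be a finite random variable. Given $\Theta$, let $S=(s_1,\dots,s_N)$ consist of independent sign vectors with mean zero. Given $(\Theta,S)$, let $\xi_1,\dots,\xi_N$ be independent, where $\xi_i$ has density*
$$1+\langle s_i,g_i(\cdot)\rangle+e_i(s_i,\cdot)$$
*with respect to a fixed probability measure $\mu_i$. Suppose that $|\langle s,g_i\rangle|\le\eta\le\frac14$ and $|e_i|\le\eta^2$ everywhere. If $\omega$ is a function of $(\xi_1,\dots,\xi_N)$ with at most $2^\ell$ values, then*
$$I(S;\omega)\le N\eta^4+8\ell\eta^2 .$$

The key point is that the hypothesis on the densities survives conditioning on everything communicated at earlier stages. This allows an induction over the stages.

**Theorem 9.** *Let $1\le r\le R+1$ and $\alpha>\alpha_r$. For every $r$-stage network whose filters have bandwidth $B$, and every $v\in V_*$,*
$$\Big|\Pr[\hat y(v)=y(v)]-\tfrac12\Big|\le\tilde O\big(\sqrt B\;n^{\alpha_r-\alpha}\big).$$
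*The same holds if the final prediction is randomized.*

## 6 The Depth Hierarchy

Theorems 6 and 9 and Lemma 7 give the following.

**Corollary 10.** *Let $1\le r\le R$ and $\alpha_r<\alpha<\alpha_{r+1}$. An $(r+1)$-stage network of width $2^R$ and precision $O(\log n)$, whose filters are powers of $P$, has accuracy $1-o(1)$. Every $r$-stage network with equivariant filters and $wp\le n^{\alpha-\alpha_r}$ has accuracy $\frac12+o(1)$.* ∎

Some bound on $wp$ is necessary. With enough channels or digits, one global sum can deliver a fine rounding of the entire input to every vertex.

Finite precision can be replaced by a mild regularity condition. Let $K\ge2$, and consider a real-valued network with equivariant filters whose last map outputs a class probability. Suppose that all maps and filters are $K$-Lipschitz in the maximum norm, and that $\|\phi_{t,v}(0)\|_\infty\le K$. Except with exponentially small probability, $\|X\|_\infty\le n\sigma$, and then all intermediate values are at most $(Kn)^{O(1)}$. Rounding to a suitable precision $p=O(\log(Kn))$ changes the output by at most $K^{O(1)}2^{-p}\le n^{-\alpha}$. Hence Theorem 9 holds with $B=\tilde O(w\log K)$. This permits Lipschitz constants as large as $\exp(n^c)$ for a small $c>0$.

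**Comparison with SGC and gfNN.** Take $R=1$, so that the true features form a two-dimensional XOR pattern. For $\alpha<0.4$, gfNN succeeds. For $0.4<\alpha<0.44$, two stages succeed, while SGC, gfNN, APPNP and SIGN all perform at chance within the size bounds above. No choice of spectral filter, encoder or classifier repairs them.

**Comparison with GCN.** The products in (2) are not essential. A GCN has layers $Y\mapsto\operatorname{ReLU}(PYW+\mathbf 1b^\top)$ and predicts the sign of an affine readout.

**Theorem 11.** *If $\alpha<\alpha_{R+1}$, some GCN of width $O(d)$ with $O(n)$ layers has accuracy $1-o(1)$.*

By Proposition 4, no classifier tolerates a larger noise exponent.

## 7 Discussion

Chen, Chen and Bruna [7] proved that graph-augmented MLPs, which are one-stage networks, cannot count attributed walks. Their tree examples use the fact that an equivariant operator sees only sums over levels, as does our Lemma 7. They left average-case lower bounds open. Baranwal, Fountoulakis and Jagannath [8] studied XOR features on a block model. In their analysis convolution must come after a nonlinearity, but one filtering stage does as well as two. Wei et al. [9] found that nonlinear propagation gains little in the contextual block model when features are weak. Other work on depth [10, 11] counts hops, whereas each of our filters already sees the whole graph.

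Hierarchical generative models were proposed as a source of depth lower bounds by Mossel [12], and were studied further in [13]. Depth hierarchies have been proved for ReLU approximation [14] and, through communication complexity, for decoder-only transformers [15]. Those results do not concern graph filters or noise thresholds.

Several of our tools are borrowed. The stack (2) resembles a scattering transform [16], and the likelihood recursion in Lemma 12 is the parity-check rule of Gallager [17]. Lemma 8 uses the strong data processing method of communication-constrained statistics [18, 19], with a contraction estimate of the kind proved in [20]. The new ingredients are the task and the multiscale protocol, which lets this method remove one filtering stage at a time without loss in the exponent.

Our tasks are constructed, and their noise is large. They do not conflict with the experiments of [1], or with its comparison theorems, which assume a bounded noise-to-signal ratio. Our upper bounds exhibit weights and do not analyze training. Our lower bound covers any training on independent instances, but it does not cover access to labels of the test instance or input-dependent filters such as attention.

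Within this scope, Assumption 1 does not make depth unnecessary. One filter suffices while the true features can be recovered. Beyond that point the labels may still be recoverable, and each further filter can extend the range in which they are.

## A Proofs

**Proof of Lemma 3.** Let $T$ be the left subtree below the root of $C$. Its level $j$ has $2^{j-1}$ vertices, for $1\le j\le H-h_0$. Let $f$ minimize $\Delta(f)/\|f\|_{\tilde D}^2$ among nonzero signals supported on $T$ and constant on its levels, and let $\epsilon$ be the minimum. We may take $f\ge0$. The indicator of $T$ shows that $\epsilon\le1/M_0=n^{-4/5}$.

On $T$, the signal $Lf-\epsilon\tilde Df$ is constant on levels and orthogonal to all such signals, so it vanishes. Let $f_j$ be the value of $f$ on level $j$, with $f_0=0$. Summing the equation over levels $j$ and deeper gives
$$J_j:=2^{j-1}(f_j-f_{j-1})=\epsilon\sum_{\text{level}(u)\ge j}\tilde d(u)f(u).$$
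So $J_j$ is nonnegative and nonincreasing. Normalize $f$ to equal $1$ on the leaves. Then
$$0\le1-f_j\le2^{1-j}J_j,\qquad f_j\ge(2-2^{1-j})J_j,$$
which gives $f_j\ge1-2^{-j}$. Let $\psi_C$ equal $f$ on $T$ and minus its mirror image on the right subtree. The two contributions cancel at the root of $C$, so the eigenvalue equation holds everywhere. ∎

**The trimmed model.** A *$t$-cell* is a subtree rooted at depth $2h_t$. Each $t$-block contains $N_t$ such cells. A $0$-cell has $N_0^3$ leaves, and for $t\ge1$ a $t$-cell contains $N_t^3$ blocks of level $t-1$. Let $O_t$ be the set of vertices in no $t$-cell.

The *trimmed model* replaces $\bar X$ by zero on $O_0$. Since $|O_0|<N_0^2$, the Kullback–Leibler divergence between the two joint laws of states and features is at most $2dN_0^2/\sigma^2$. By Pinsker's inequality, their total variation distance is
$$O(n^{1/5-\alpha}).\tag{3}$$
In the trimmed model, the features on $O_0$ are independent of everything else. We condition on them and treat them as constants. We write $X_K$ for the features on $K\setminus O_0$.

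Let $K$ be a $t$-block or a $t$-cell. Given $S_t$, the law $Q_s$ of $X_K$ depends only on the state $s$ of the $t$-block containing $K$, and distinct $t$-cells are independent. Split the columns into consecutive groups of size $2^t$. Under $Q_s$ these groups are independent, and the law of group $c$ depends only on $s_c$. Let $\bar Q_c$ be the average of its two possible laws, and let $\bar Q=\bigotimes_c\bar Q_c$. Then
$$\frac{dQ_s}{d\bar Q}=\prod_c(1+s_cm_c),\tag{4}$$
where $\operatorname{artanh}m_c$ is half the log-likelihood ratio of group $c$.

**Lemma 12.** *Let $0\le t\le R$ and $\alpha>\alpha_{t+1}$, and fix $\gamma>0$. Under each $Q_s$, with probability $1-O(n^{-\gamma})$, the quantity $\max_c|m_c|$ is $\tilde O(\sqrt{\rho_t})$ for a $t$-block and $\tilde O(\sqrt{\rho_t/N_t})$ for a $t$-cell.*

*Proof.* By (1), all of $\rho_0,\dots,\rho_t$ are polynomially small. It suffices to bound $\operatorname{artanh}m_c$ for one $c$. We use induction on $t$.

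For $t=0$,
$$\operatorname{artanh}m_c=\sigma^{-2}\sum_{u\in K\setminus O_0}\tilde d(u)\psi_C(u)X(u,c).$$
This has law $N(s_c\tau,\tau)$ with $\tau\le4|K|/\sigma^2$. So $\tau\le8\rho_0$ for a block and $\tau\le8\rho_0/N_0$ for a cell, and the Gaussian tail bound applies.

For $t\ge1$, the set $K$ contains $b$ blocks of level $t-1$, where $b=N_t^4$ or $b=N_t^3$. They are independent under $Q_s$. In each of them, group $c$ consists of two groups of the previous level. Its density with respect to the product $\bar Q'\otimes\bar Q''$ of their reference measures is
$$\frac12\sum_{s's''=s_c}(1+s'm')(1+s''m'')=1+s_c\zeta,\qquad\zeta=m'm''.$$
Hence $\operatorname{artanh}m_c=\sum_{i\le b}\operatorname{artanh}\zeta_i$. By the induction hypothesis with $\gamma+1$, there is $\theta=\tilde O(\rho_{t-1})$ such that all $|\zeta_i|\le\theta$ with probability $1-O(n^{-\gamma})$.

Negating the first column of a group exchanges its two laws. So $m'$ is symmetric under $\bar Q'$, and $\zeta$ is symmetric under $\bar Q'\otimes\bar Q''$. Under $Q_s$, the truncated variable $\operatorname{artanh}(\zeta_i)\mathbf 1\{|\zeta_i|\le\theta\}$ therefore has mean
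$$s_c\int_{|\zeta|\le\theta}\zeta\operatorname{artanh}\zeta\;d(\bar Q'\otimes\bar Q'')=O(\theta^2).$$
It is also bounded by $O(\theta)$. Hoeffding's inequality gives
$$|\operatorname{artanh}m_c|=O\big(b\theta^2+\theta\sqrt{b\log n}\big)$$
with the required probability. Since $b\rho_{t-1}^2$ equals $\rho_t$ or $\rho_t/N_t$, and is at most $1$, the lemma follows. ∎

**Proof of Proposition 4.** For part 1, fix a $0$-block $C$. Reveal all states, except that $s(C)$ is revealed only up to a global sign. Since $\pi(-s)=\pi(s)$, this sign is uniform. Half its log-likelihood ratio has law $N(\pm\tau,\tau)$, with $\tau=d\|\psi_C\|_{\tilde D}^2/\sigma^2=O(\rho_0)$. The posterior mean of the sign thus has second moment $O(\rho_0)=o(1)$. So every estimator has expected squared error at least $(1-o(1))\,d\|\psi_C\|_{\tilde D}^2$ on $C$. Summing over $C$ proves the claim.

For part 2, we may pass to the trimmed model by (3). The $R$-blocks are independent, so the posterior mean of a block's label is its statistic $m$ in (4). By Lemma 12, $\mathbb E|m|=o(1)$. ∎

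**Lemma 13.** *For $k\ge1$ and $v\in V$, we have $\sum_uP^k(v,u)^2\le4(1/n+2H/k)$.*

*Proof.* The sum is at most
$$4\sum_u\frac{P^k(v,u)^2}{\tilde d(u)}=4\sum_i(1-\lambda_i)^{2k}u_i(v)^2.$$
The constant eigenvector has $u_1(v)^2\le1/n$. Also,
$$\lambda(1-\lambda)^{2k}\le1/k\qquad(0\le\lambda\le3/2).\tag{5}$$
It remains to show that $g(v)\le2H$ for $g=\sum_{i\ge2}u_i(v)u_i/\lambda_i$. This signal is $\tilde D$-orthogonal to the constants, so it is nonpositive at some vertex. Cauchy–Schwarz along the path from $v$ to that vertex gives $g(v)^2\le2H\Delta(g)$. Since $\Delta(g)=g(v)$, we are done. ∎

**Proof of Lemma 5.** *Mean.* Define
$$a_0(\cdot,C)=(1-\epsilon)^{k_0}\psi_C,\qquad a_t(\cdot,C)=P^{k_t}\sum_{C'\subset C}a_{t-1}(\cdot,C')^2,$$
where $C'$ runs over $(t-1)$-blocks. We regard $a_t$ as a matrix. The formula for the mean is clear for $t=0$.

For $t\ge1$, a column of $\pi(Y_{t-1})$ is an entrywise product $Y'\circ Y''$. Given $S_{t-1}$, the factors are independent, because they depend on different groups of input columns. Their means are $f'=a_{t-1}s'$ and $f''=a_{t-1}s''$, where $s'$ and $s''$ list the two relevant state bits of the $(t-1)$-blocks. Given $S_t$, the entries of $s'$ are independent uniform signs, and $s'(C')s''(C')$ is the corresponding bit of the parent of $C'$. Averaging $f'\circ f''$ therefore gives the formula for the mean.

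The matrix $P$ is stochastic and preserves $\tilde d$-weighted sums. By induction,
$$\sum_C|a_t(v,C)|\le1,\qquad\sum_v\tilde d(v)|a_t(v,C)|\le8M_t.$$
These bounds on row and column sums also give $\|a_t\|^2=O(M_t)$ in the Euclidean operator norm.

*Bias.* Let $\nu\propto\tilde d$ be the stationary distribution of $P$. Put $g_t(v)=|a_t(v,C)|$ if $v$ lies in the $t$-block $C$, and $g_t(v)=0$ if it lies in none. Lemma 3 and $\epsilon k_0=O(1/H)$ give $\nu(g_0)=1-O(1/H)$.

A stationary walk of $k_t$ steps starts outside all $t$-blocks, or crosses one of the $N_t$ edges above their roots, with probability $O(k_tN_t/n)=O(1/H)$. Hence
$$\nu(g_t)\ge\nu(g_{t-1}^2)-O(1/H)\ge\nu(g_{t-1})^2-O(1/H).$$
So $\nu(g_t)=1-O(1/H)$, and Markov's inequality gives the bias statement.

*Variance.* Let $\Gamma_t$ be the covariance, given $S_t$, of a column of the input to the filter $P^{k_t}$. We prove that $\|\Gamma_t\|=\tilde O(M_t\kappa_t)$, uniformly in $S_t$. By Lemma 13 and $\|P^k\|\le\sqrt2$, this implies that the output covariance $\Sigma_t$ satisfies
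$$\max_v\Sigma_t(v,v)=\tilde O(\kappa_t),\qquad\|\Sigma_t\|=\tilde O(M_t\kappa_t).\tag{6}$$
For $t=0$, we have $\|\Gamma_0\|\le\sigma^2=M_0/\rho_0$.

For $t\ge1$, we use the law of total covariance and Schur's inequality: $\|\Sigma\circ\Sigma'\|\le\max_v\Sigma(v,v)\,\|\Sigma'\|$ for positive semidefinite matrices. Given $S_{t-1}$, let $\Sigma'$ and $\Sigma''$ be the covariances of $Y'$ and $Y''$. The covariance of their product is
$$\Sigma'\circ\Sigma''+(f'f'^\top)\circ\Sigma''+(f''f''^\top)\circ\Sigma'.$$
By (6) at level $t-1$ and $|f'|,|f''|\le1$, its norm is $\tilde O(M_{t-1}(1+\kappa_{t-1})^2)$.

It remains to bound the covariance of $f'\circ f''$ given $S_t$. Write $a=a_{t-1}$. For a vector $x$, the variable $\langle x,f'\circ f''\rangle$ is a quadratic form in the independent signs $s'$. Up to fixed signs, its coefficients are the entries of $J=a^\top\operatorname{diag}(x)a$. Its variance is at most
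$$2\|J\|_F^2=2x^\top(aa^\top\circ aa^\top)x\le2\|a\|^2\|x\|^2=O(M_{t-1})\|x\|^2,$$
since the diagonal of $aa^\top$ is at most $1$. Finally, $M_{t-1}(1+\kappa_{t-1})^2=O(M_t\kappa_t)$ by (1) and $M_t=N_t^4M_{t-1}$. ∎

**Proof of Theorem 6.** By (1), $\kappa_{r-1}$ is polynomially small. Let $v$ lie in an $(r-1)$-block $C$ with $|a_{r-1}(v,C)|\ge\frac34$. By Lemma 5 and Chebyshev's inequality, with probability $1-o(1)$ every $Y_{r-1}(v,c)$ has absolute value at least $\frac14$ and has the sign of $a_{r-1}(v,C)s_c(C)$.

The coefficient is positive if $r\ge2$. If $r=1$, its sign cancels in the product because $d$ is even. The product of the bits of $s(C)$ is $y(v)$, so $v$ is classified correctly.

With probability $1-o(1)$ we have $\|X\|_\infty\le n$. Since $P$ contracts the maximum norm, all values in (2) are then at most $n^d$, and rounding errors grow by a factor $n^{O(1)}$. A suitable $p=O(\log n)$ makes the final error less than $\frac18$. ∎

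**Proof of Lemma 7.** If $F$ is equivariant, its block $F(v,u)$ depends on $u$ only through the depth of $u$ and the depth of the lowest common ancestor of $u$ and $v$. So $(FG)(v)$ is determined by at most $w(H+1)^2$ sums, each of at most $n$ elements of $\mathbb F_p$. If $G$ is supported on a subtree $T$, then $FG$ outside $T$ is determined by the at most $w(H+1)$ sums over the levels of $T$. Each such sum takes at most $2^{2p+H+2}$ values.

For linear message passing, every intermediate vector is described by $O(wk(p+\log w))$ bits. If $G$ is supported on $T$, the output outside $T$ is determined by the $k$ successive vectors at the root of $T$. ∎

**Proof of Lemma 8.** We have $I(S;\omega)\le I(\Theta;\omega)+I(S;\omega\mid\Theta)$. Given $\Theta$, the $\xi_i$ are independent. Their densities are within $\eta^2$ of $1$, because the $s_i$ have mean zero. Comparing their joint law with $\bigotimes_i\mu_i$, and using $\mathrm{KL}\le\chi^2$ in each coordinate, gives $I(\Theta;\omega)\le N\eta^4$.

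Now fix $\Theta$, so that the pairs $(s_i,\xi_i)$ are independent. By Bayes' rule, for every possible value $s$,
$$\left|\frac{\Pr[s_i=s\mid\xi_i]}{\Pr[s_i=s]}-1\right|\le\frac{\eta+2\eta^2}{1-\eta^2}\le2\eta .$$
Put $W_i=(\omega,\xi_1,\dots,\xi_{i-1})$. It is independent of $s_i$ given $\xi_i$, so
$$\left|\frac{\Pr[s_i=s\mid W_i]}{\Pr[s_i=s]}-1\right|\le2\eta\,\big\|\mathrm{law}(\xi_i\mid W_i)-\mathrm{law}(\xi_i)\big\|_1 .$$
Using $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, we get $I(s_i;W_i)\le8\eta^2I(\xi_i;W_i)$.

Given $\xi_{<i}$, the vector $s_{<i}$ is independent of $(s_i,\omega)$. Therefore
$$I(S;\omega)=\sum_iI(s_i;\omega,s_{<i})\le\sum_iI(s_i;W_i)\le8\eta^2\sum_iI(\xi_i;\omega\mid\xi_{<i})\le8\eta^2\ell .$$
Averaging over $\Theta$ completes the proof. ∎

**Proof of Theorem 9.** Put $\beta=\alpha-\alpha_r$. By (3), passing to the trimmed model costs $O(n^{-\beta})$. For $t<r$, Lemma 12 with $\gamma=\beta+1$ gives $\eta_t=\tilde O(\sqrt{\rho_t/N_t})$ such that, with probability $1-O(n^{-\beta})$, every $t$-cell has $\max_c|m_c|\le\eta_t$. Call such a cell *good*.

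*Step 1: the transcript.* Number the $t$-cells inside each $t$-block from $1$ to $N_t$. At stage $t$, player $j$ holds the union $U_{t,j}$ of the cells numbered $j$. For a vertex set $U$, write $Y_t^U=F_t(\mathbf 1_UG_t)$.

Let $\Pi_{-1}$ be empty. We obtain $\Pi_t$ from $\Pi_{t-1}$ by first appending one flag for each $t$-cell, telling whether it is good. We then append a message $\omega_j$ from each player:

- If $t<r-1$, the message has one item for each $(t+1)$-cell $K$, namely the restriction of $Y_t^{U_{t,j}\cap K}$ to $V\setminus K$.
- If $t=r-1$, the message is $Y_t^{U_{t,j}}(v)$.

A message takes at most $2^{\ell_t}$ values, where $\ell_t=BN_{t+1}^2$ in the first case and $\ell_t=B$ in the second. By (1), we have $N_{t+1}^2\rho_t=\sqrt{\rho_{t+1}}$, and $\rho_t\le n^{-2^{t+1}\beta}$ for all $t<r$. So in both cases
$$\ell_t\rho_t\le Bn^{-2\beta}.\tag{7}$$

*Step 2: the transcript simulates the network.* We claim that $G_t$ on $O_t$ is a function of $\Pi_{t-1}$, and that $G_t$ on a $t$-cell $K$ is a function of $(\Pi_{t-1},X_K)$. This is clear for $t=0$.

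Suppose it holds for some $t<r-1$. By linearity,
$$Y_t(u)=Y_t^{O_t}(u)+\sum_{(t+1)\text{-cells }K}\ \sum_jY_t^{U_{t,j}\cap K}(u).$$
The first term is a function of $\Pi_{t-1}$. The terms with $u\notin K$ appear in the messages. The terms with $u\in K$, if there are any, are functions of $(\Pi_{t-1},X_K)$. Applying $\phi_{t+1,u}$ proves the claim for $t+1$.

At the last stage, $Y_{r-1}(v)=Y_{r-1}^{O_{r-1}}(v)+\sum_j\omega_j$. So $\Pi_{r-1}$ determines $Y_{r-1}(v)$.

*Step 3: conditioning keeps the cells independent and their signals weak.* Fix $t<r$, and let $\Pi'$ consist of $\Pi_{t-1}$ and the flags of stage $t$. By Step 2, every item of $\Pi'$ is a function of earlier items and of the features of one cell of level at most $t$. Such a cell lies in a single $t$-cell. Hence, for each value $\tau$ of positive probability, there are sets $E_K$ with
$$\{\Pi'=\tau\}=\bigcap_{t\text{-cells }K}\{X_K\in E_K\}.$$
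This event has positive probability under every value of $S_t$, since the laws $Q_s$ are mutually absolutely continuous. Given $S_t$ and $\Pi'=\tau$, the $t$-cells are therefore independent, with laws $Q_s(\cdot\mid E_K)$.

Suppose that $\tau$ declares all $t$-cells good, and put $\mu=\bar Q(\cdot\mid E_K)$. By (4), uniformly on $E_K$,
$$\frac{dQ_s(\cdot\mid E_K)}{d\mu}=\frac{\prod_c(1+s_cm_c)}{\int\prod_c(1+s_cm_c)\,d\mu}=1+\Big\langle s,\;m-\int m\,d\mu\Big\rangle+O(\eta_t^2).\tag{8}$$

*Step 4: each stage adds little dependence.* Let $\delta(S;\Pi)$ denote the total variation distance between the joint law of $(S,\Pi)$ and the product of its marginals. Put $\delta_t=\delta(S_t;\Pi_t)$ and $\delta_{-1}=0$. For $t\ge1$, $S_t$ is a function of $S_{t-1}$, and the new flags are constant outside an event of probability $O(n^{-\beta})$. Hence, for all $t\ge0$,
$$\delta(S_t;\Pi')\le\delta_{t-1}+O(n^{-\beta}).$$

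Define an auxiliary law as follows. Draw $S_t$ and $\Pi'$ independently from their marginals. Then draw the features, and hence the messages, from their true conditional law given $(S_t,\Pi')$. This law is within $\delta(S_t;\Pi')$ of the true one in total variation.

Under the auxiliary law, condition on a value $\tau$ that declares all $t$-cells good. Then $S_t$ still has its prior law. We apply Lemma 8 to player $j$, with $N=N_t$ and with $\xi_i$ the features of that player's cell in block $i$. We take $\Theta=S_{t+1}$, or a constant if $t=R$. Given $\Theta$, the states are independent with mean zero. By (8), the condition on the densities holds with $\eta=O(\eta_t)$. By Step 2, $\omega_j$ is a function of the $\xi_i$.

By Step 3, the messages are independent given $S_t$. Using (7),
$$I(S_t;\omega_1,\dots,\omega_{N_t})\le\sum_jI(S_t;\omega_j)=O\big(N_t^2\eta_t^4+N_t\ell_t\eta_t^2\big)=\tilde O(\rho_t^2+\ell_t\rho_t)=\tilde O(Bn^{-2\beta}).$$

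Apply Pinsker's inequality and average over $\tau$. The values of $\tau$ with a bad $t$-cell have total probability $O(n^{-\beta})$. So $\delta(S_t;\Pi_t)=\tilde O(\sqrt B\,n^{-\beta})$ under the auxiliary law. Returning to the true law changes the joint law and the marginal of $\Pi_t$ by at most $\delta(S_t;\Pi')$ each. Thus
$$\delta_t\le2\delta_{t-1}+\tilde O(\sqrt B\,n^{-\beta}),$$
and $\delta_{r-1}=\tilde O(\sqrt B\,n^{-\beta})$.

The label $y(v)$ is a uniform sign determined by $S_{r-1}$. The prediction depends on the data only through $\Pi_{r-1}$. If these two were independent, the prediction would be correct with probability exactly $\frac12$. The true probability differs from this by at most $\delta_{r-1}$. ∎

**Proof of Theorem 11.** We approximate the single column $Y_R$ of (2). Call a map *simple* if it is computed by a ReLU network with one hidden layer of width $O(d)$. Vertex-wise affine maps commute with $P$. So any composition of maps $Y\mapsto f(PY)$ with $f$ simple is a GCN with an affine readout. The identity is simple, so the filters $P^{k_t}$ can be implemented exactly, and only $\pi$ must be replaced.

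We first bound the size and variation of $Y_t$. Let $Y_t^\circ$ be defined like $Y_t$, but with $k_t/2$ in place of $k_t$ in the last filter. By the proof of Lemma 5, the entries of both arrays have second moment $\tilde O(1+\kappa_t)$. They are polynomials of bounded degree in independent Gaussians and uniform signs. By hypercontractivity [21], such a polynomial $f$ of degree $k$ satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.

Take $q=\log n$ and use a union bound. With probability $1-o(1)$, all these entries are at most a deterministic $\Lambda_t\ge1$ in absolute value, where $\Lambda_t^2=\tilde O(1+\kappa_t)$. On this event, (5) gives
$$\Delta(Y_t)\le\frac2{k_t}\|Y_t^\circ\|_{\tilde D}^2=O(n\Lambda_t^2/k_t).$$

Next we use Yarotsky's construction [22]. For $|x|\le1$, set $z_0=c_0=|x|$ and
$$z_j=\min(z_{j-1},\,2^{1-j}-z_{j-1}),\qquad c_j=c_{j-1}-2^{-j}z_j.$$
Then $|c_j-x^2|\le4^{-j}$. Step $j$ is a simple map with Euclidean Lipschitz constant at most $1+2^{-j}$. Combine this with the identity
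$$ab=\Lambda_t^2\Big[\Big(\frac{a+b}{2\Lambda_t}\Big)^2-\Big(\frac{a-b}{2\Lambda_t}\Big)^2\Big].$$
We obtain $O(\log n)$ simple maps whose composition is within $1/n$ of $\pi$ on inputs bounded by $\Lambda_t$. The product of their Lipschitz constants is $O(\Lambda_t)$.

Let $\Phi_t$ be this composition with $P$ inserted before each map. It is $O(\Lambda_t)$-Lipschitz in $\|\cdot\|_{\tilde D}$. We have $\|(I-P)U\|_{\tilde D}^2\le2\Delta(U)$ for every array $U$. As in [1, Lemma 10], a vertex-wise $K$-Lipschitz map multiplies $\Delta$ by at most $K^2$. Removing the copies of $P$ one at a time, starting from the input, therefore gives
$$\|\Phi_t(Y_t)-\pi(Y_t)\|_{\tilde D}=\tilde O\big(\Lambda_t\sqrt{\Delta(Y_t)}+n^{-1/2}\big)=\tilde O\big(\Lambda_t^2\sqrt{n/k_0}\big).$$

Replace each $\pi$ in (2) by the corresponding $\Phi_t$. This gives a GCN of width $O(d)$ with $O(n)$ layers. Since $k_0\ge n^{4/5}/H$, its output differs from $Y_R$ in $\|\cdot\|_{\tilde D}$ by
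$$\tilde O\Big(n^{1/2-2/5}\prod_{t<R}\Lambda_t^2\Big).$$
As $\alpha<\frac49$, equation (1) gives $1/\rho_t\le n^{(4/9)5^{-(t+1)}}$, so the product is $\tilde O(n^{1/9})$. The difference is thus $o(\sqrt n)$, and it exceeds $\frac18$ at only $o(n)$ vertices. The margin $\frac14$ in the proof of Theorem 6 completes the argument. ∎
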